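\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\wh}{\widehat}
\newcommand{\hA}{\widehat{A}}
\newcommand{\fH}{f_{\mathcal{H}}}
\newcommand{\fm}{\widehat{f}^{\,w}_{\lambda,m}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator*{\argmin}{argmin}

\title{An Elementary Analysis of Nystr\"om Kernel Ridge Regression\\ under Covariate Shift}
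\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the excess risk bound of Della Vecchia, Mavakala Watusadisi, De Vito and Rosasco for importance-weighted Nystr\"om regression under covariate shift. The usual analysis controls the random subspace in operator norm, by matrix concentration, and then passes to the target function through operator inequalities. We work with the target function alone. Each sampled point contracts, in expectation, its distance to a convex neighborhood of the subspace, and the proof of this fact is a line search. The only concentration result we need is Bernstein's inequality for averages in a Hilbert space. The proof covers unbounded weights, misspecified models and the whole range of source and capacity conditions, and it gives smaller constants. We also make explicit three conventions of the original proof, and show that the original statement fails without them.
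\end{abstract}

\section{Introduction}
\label{sec:intro}
Under covariate shift, a predictor is trained on one input distribution and tested on another, while the law of the output given the input stays the same. The standard correction weights each training loss by the density ratio of the two distributions \cite{shimodaira}. For kernel ridge regression (KRR), this correction was analyzed in \cite{gogolashvili} under a moment condition that allows unbounded weights.

The Nystr\"om method \cite{williams} lowers the cost of KRR by searching only in the span of a few sampled kernel functions. When these are drawn according to leverage scores, a number close to the effective dimension preserves the accuracy of the full estimator \cite{alaoui,rudi}. Nystr\"om subsampling under covariate shift was studied in \cite{myleiko24} for bounded weights, and more recently in \cite{myleiko26}. Our subject is Theorem~1 of Della Vecchia et al.\ \cite{source}, which combines leverage score sampling with possibly unbounded weights.

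The proof in \cite{source} follows the scheme of \cite{rudi}. It first bounds $\|(I-P_m)\Sigma^{1/2}\|_{op}$, where $P_m$ projects onto the sampled subspace and $\Sigma$ is the covariance operator. This takes a matrix Bernstein inequality and a second order expansion of the empirical effective dimension. It then splits the error into products of operators, which are bounded with the Cordes inequality and several operator lemmas of \cite{rudi}. The analyses of projected spectral algorithms in \cite{lin,wang} rest on projection estimates of the same kind. An elementary analysis of ridge regression is given in \cite{mourtada}, but it is in expectation and involves no subsampling.

\medskip\noindent\textbf{Contribution.} We prove the theorem of \cite{source} without matrix Bernstein or Chernoff inequalities, without the Cordes inequality, and without any lemma of \cite{source,rudi,gogolashvili}. Completing a square shows that the subspace has to approximate just one vector, in the norm defined by the regularized empirical risk. Proposition~\ref{prop:sampling} establishes this approximation one sample at a time, using projection onto a convex set and Markov's inequality. A single moment computation handles the randomness of the data, and the source condition enters only in the last line. The constants $144$, $64$ and $43$ of \cite{source} become $16$, $8$ and $8$. The statement printed in \cite{source} omits some conventions that its proof uses, and it is false without them. Section~\ref{sec:bounds} gives the exact comparison.

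Several ingredients are known. The reduction to best approximation is C\'ea's lemma \cite{cea}, stated for Nystr\"om estimators in \cite{filipovic}. The moment computation follows \cite{gogolashvili}. Averaging a line search over a random direction is the basic step of randomized Kaczmarz and coordinate descent methods \cite{strohmer,leventhal}, and it is combined with leverage scores in \cite{gittens}. Correcting a residual with fresh samples also underlies the golfing scheme \cite{gross} and the analysis of randomly pivoted Cholesky \cite{chen,epperly}, where the sampling law is adaptive. What we believe to be new is the potential used in Proposition~\ref{prop:sampling}. It makes the contraction rate depend on the effective dimension, where the Kaczmarz analysis has a condition number.

\medskip\noindent\textbf{Organization.} Sections~\ref{sec:background}--\ref{sec:nystrom} fix the notation, the learning problem and the estimator. Section~\ref{sec:stat} states the theorem. Its complete proof is in Appendices~\ref{app:estimator} and~\ref{app:proofs}. Appendix~\ref{app:known} records the one result we cite, and Appendix~\ref{app:examples} contains the counterexamples, which the proof does not use.

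\section{Background}
\label{sec:background}
Let $\X$ be a measurable space.
\begin{assumption}
\label{ass:kernel}
$\HH$ is a separable reproducing kernel Hilbert space on $\X$, whose kernel $K$ is measurable and satisfies $K(x,x)\le 1$.
\end{assumption}
This is the normalization of a bounded kernel made in \cite{gogolashvili}, whose estimates are used in \cite{source}. We write $K_x=K(x,\cdot)$, and $\scal{\cdot}{\cdot}$, $\|\cdot\|$ for the inner product and norm of $\HH$. For a bounded, positive, invertible operator $A$ and a subspace $V$, let
\[
\|f\|_A=\scal{f}{Af}^{1/2},\qquad \dist_A(f,V)=\inf_{h\in V}\|f-h\|_A .
\]
The norm $\|\cdot\|_A$ is a Hilbert norm equivalent to $\|\cdot\|$, and its dual norm is $\|\cdot\|_{A^{-1}}$. In particular $\scal{f}{h}\le\|f\|_A\|h\|_{A^{-1}}$, and $A\preceq A'$ implies $A'^{-1}\preceq A^{-1}$.

\section{Covariate Shift Setting}
\label{sec:shift}
Let $\rho^{tr}$ and $\rho^{te}$ be distributions on $\X\times\mathbb{R}$ with the same conditional law of $y$ given $x$, and with marginals $\rho^{te}_X\ll\rho^{tr}_X$. The data $(x_i,y_i)_{i=1}^n$ are i.i.d.\ from $\rho^{tr}$. The risk and the covariance operator refer to the test distribution:
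\[
\RR(f)=\E_{te}(y-f(x))^2,\qquad \Sigma=\E_{te}[K_x\otimes K_x]=S^*S,
\]
where $S:\HH\to L^2(\rho^{te}_X)$ is the canonical map. Note that $\|\Sigma\|_{op}\le1$.

\begin{assumption}
\label{ass:fH}
The risk $\RR$ attains its minimum over $\HH$. We denote by $\fH$ the minimizer of least norm.
\end{assumption}
The regression function need not belong to $\HH$. Optimality of $\fH$ gives, for all $f\in\HH$,
\begin{equation}
\label{eq:normal}
\E_{te}[(y-\fH(x))K_x]=0,\qquad \RR(f)-\RR(\fH)=\scal{f-\fH}{\Sigma(f-\fH)} .
\end{equation}

\subsection{Importance Weighting}
Let $w=d\rho^{te}_X/d\rho^{tr}_X$, so that $\E_{tr}[w(x)F(x,y)]=\E_{te}F(x,y)$. For $\la>0$, the weighted empirical objective is
\[
\wh\RR^w_\la(f)=\frac1n\sum_{i=1}^n w(x_i)(y_i-f(x_i))^2+\la\|f\|^2 .
\]
Its quadratic part is $\|f\|_{\hA}^2$, which has expectation $\|f\|_A^2$, where from now on
\begin{equation}
\label{eq:A}
\phi_i=\sqrt{w(x_i)/n}\;K_{x_i},\qquad \hA=\sum_{i=1}^n\phi_i\otimes\phi_i+\la I,\qquad A=\Sigma+\la I .
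\end{equation}

\section{Random Subspaces and the Nystr\"om Estimator}
\label{sec:nystrom}
Given indices $i_1,\dots,i_m\in\{1,\dots,n\}$, the Nystr\"om estimator is
\[
\fm=\argmin_{f\in\HH_m}\wh\RR^w_\la(f),\qquad \HH_m=\Span\{K_{x_{i_1}},\dots,K_{x_{i_m}}\}.
\]
The indices are drawn using the leverage scores of the weighted Gram matrix $\wh K_w$, with entries $\sqrt{w(x_i)w(x_j)}\,K(x_i,x_j)$. These scores are
\begin{equation}
\label{eq:scores}
l_i=\big(\wh K_w(\wh K_w+\la nI)^{-1}\big)_{ii}=\|\phi_i\|^2_{\hA^{-1}} .
\end{equation}
The second equality is the identity $\Phi\Phi^*(\Phi\Phi^*+\la I)^{-1}=\Phi(\Phi^*\Phi+\la I)^{-1}\Phi^*$ for $\Phi f=(\scal{\phi_i}{f})_{i\le n}$.

\begin{definition}[ALS sampling]
\label{def:als}
Let $T\ge1$. Nonnegative random numbers $\hat l_1,\dots,\hat l_n$ are $T$-approximate leverage scores (ALS) with failure probability $\delta_0$ if, with probability at least $1-\delta_0$,
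\begin{equation}
\label{eq:als}
l_i/T\le\hat l_i\le T\,l_i\qquad\text{for all } i .
\end{equation}
Given the data and the scores, ALS sampling draws $i_1,\dots,i_m$ independently with probabilities $\pi_i=\hat l_i/\sum_j\hat l_j$. If all scores vanish, any law $\pi$ may be used.
\end{definition}

\section{Statistical Guarantees}
\label{sec:stat}
\subsection{Further Assumptions}
The next four assumptions are those of \cite{source}.

\begin{assumption}
\label{ass:moments}
There are $q\in[0,1]$ and $W,\sigma>0$ such that, for all integers $p\ge2$,
\[
\big(\E_{te}\,w^{(p-1)/q}\big)^q\le\tfrac12\,p!\,W^{p-2}\sigma^2 .
\]
For $q=0$ the left side means the $\rho_X^{te}$-essential supremum of $w^{p-1}$.
\end{assumption}
Taking $p=2$ and using Jensen's inequality, we get $\sigma^2\ge\E_{te}w=\E_{tr}w^2\ge1$.

\begin{assumption}
\label{ass:y}
There is $B>0$ such that $|y|\le B$ almost surely.
\end{assumption}

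\begin{assumption}[Source condition]
\label{ass:source}
There are $r\in[1/2,1]$, $R>0$ and $g\in L^2(\rho^{te}_X)$ of norm at most $R$ such that $S\fH=(SS^*)^rg$.
\end{assumption}
Let $S=U\Sigma^{1/2}$ be the polar decomposition and $h=U^*g$. Both $\fH$ and $\Sigma^{r-1/2}h$ are orthogonal to $\ker S$, and they have the same image under $S$. Hence
\begin{equation}
\label{eq:source}
\fH=\Sigma^{r-1/2}h,\qquad \|h\|\le R .
\end{equation}
We denote by $M>0$ any bound on the residual, that is,
\[
|y-\fH(x)|\le M\qquad\rho^{te}\text{-almost surely}.
\]
This is not a further assumption. Since $|\fH(x)|\le\|\fH\|\le R$, one can always take $M=B+R$. In the well-specified case, where $\fH$ is the regression function, one can take $M=2B$.

\begin{definition}[Effective dimension]
Let $\NN_x=\|K_x\|^2_{A^{-1}}$ and $\NN(\la)=\E_{te}\NN_x=\operatorname{Tr}(\Sigma A^{-1})$.
\end{definition}
We have $\NN_x\le1/\la$. If $\la\le\|\Sigma\|_{op}$, the top eigenvalue of $\Sigma$ gives $\NN(\la)\ge1/2$.

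\begin{assumption}[Capacity condition]
\label{ass:capacity}
There are $\gamma\in[0,1]$ and $Q>0$ such that $\NN(\la)\le Q\la^{-\gamma}$.
\end{assumption}
This is needed only at the value of $\la$ used by the estimator.

\subsection{Excess Risk Bounds}
\label{sec:bounds}
For $\delta\in(0,1)$, set
\[
\alpha=\gamma(1-q)+q,\qquad \bar\sigma^2=\sigma^2\max\{1,Q\}^{1-q},\qquad
\Delta=\left(\frac{W}{n\sqrt\la}+\sqrt{\frac{\bar\sigma^2}{n\la^{\alpha}}}\right)\log\frac8\delta .
\]

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:kernel}--\ref{ass:capacity} hold, let $\delta\in(0,1)$, and use ALS sampling with $\delta_0\le\delta/8$. Suppose that
\begin{equation}
\label{eq:conditions}
\left(\frac{256(W+\bar\sigma^2)\log^2(4/\delta)}{n}\right)^{\frac1{1+\alpha}}\le\la\le\|\Sigma\|_{op},
\qquad m\ge16\,T^2Q\la^{-\gamma}\log\frac{8n}\delta .
\end{equation}
Then, with probability at least $1-\delta$,
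\begin{equation}
\label{eq:main}
\big|\RR(\fm)-\RR(\fH)\big|^{1/2}\le 8M\Delta+8R\la^r .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:proofs}. For an arbitrary $\delta_0$ it gives probability at least $1-7\delta/8-\delta_0$.

Theorem~1 of \cite{source} has $144$ in place of $16$ in \eqref{eq:conditions}, has $\sigma$ in place of $\bar\sigma$, and concludes that
\begin{equation}
\label{eq:printed}
\big|\RR(\fm)-\RR(\fH)\big|^{1/2}\le 64B\Delta+43R\la^r .
\end{equation}
Its proof uses three conventions that the statement does not record.
\begin{enumerate}
\item[(i)] \emph{$B$ bounds the residual.} The estimate of the term $\mathbb{A}_4$ there applies the bound $B$ to $y-\fH(x)$.
\item[(ii)] \emph{$Q^{1-q}\le1$.} The proof replaces $\NN(\la)^{1-q}$ by $\la^{-\gamma(1-q)}$, both in the condition on $\la$ and in the bound.
\item[(iii)] \emph{The scores are weighted.} The main text of \cite{source} displays the scores of the unweighted Gram matrix, but the proof of its Proposition~2 uses \eqref{eq:scores}.
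\end{enumerate}
Under these conventions $M=B$ and $\bar\sigma=\sigma$, so Theorem~\ref{thm:main} is the theorem of \cite{source}, with the same range of $\la$ and smaller constants. When (i) or (ii) fails, Theorem~\ref{thm:main} still applies and supplies the missing factors. Appendix~\ref{app:examples} shows that the printed statement becomes false if any one of the three conventions is simply dropped. Our constants also leave enough room to recover \eqref{eq:printed} well beyond (i).

\begin{corollary}
\label{cor:printed}
In the setting of Theorem~\ref{thm:main}, the bound \eqref{eq:printed} holds with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}
\item[(a)] $|y-\fH(x)|\le8B$ almost surely, which includes every well-specified model;
\item[(b)] $\Delta\le4\la^r$, which includes every admissible $\la$ when $r=1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
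Take $M=8B$ in case (a) and $M=B+R$ in case (b). For $r=1/2$, use \eqref{eq:small} below.
\end{proof}

\begin{example}
Choose $\la=\big(256(W+\bar\sigma^2)\log^2(4/\delta)/n\big)^{1/(2r+\alpha)}$, with $n$ large enough that $\la\le\|\Sigma\|_{op}$. This value is admissible and gives $\Delta\le\la^r/8$, so case (b) applies. The excess risk is then $O(n^{-2r/(2r+\alpha)})$, with $m$ of order $n^{\gamma/(2r+\alpha)}\log n$. For $q=0$ and $q=1$ we obtain the rates $n^{-2r/(2r+\gamma)}$ and $n^{-2r/(2r+1)}$ of Corollary~1 in \cite{source}.
\end{example}

\section{Conclusions and Future Work}
The risk bound for weighted Nystr\"om regression follows from a completed square, a line search and a vector Bernstein inequality. The saving comes from approximating only $\fH$. Accordingly, we obtain no operator norm bound on the Nystr\"om approximation, which other applications, such as preconditioning, may require. It would be interesting to know whether the same potential can simplify the analysis for other convex losses.

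\appendix

\section{The estimator as a projection}
\label{app:estimator}
The first step is deterministic. Let $\zeta=\frac1n\sum_{i=1}^nw(x_i)(y_i-\fH(x_i))K_{x_i}$.

\begin{lemma}[Error decomposition]
\label{lem:cea}
For any choice of the indices,
\[
\|\fm-\fH\|_{\hA}\le\|\zeta\|_{\hA^{-1}}+\la\|\fH\|_{\hA^{-1}}+\dist_{\hA}(\fH,\HH_m).
\]
\end{lemma}
\begin{proof}
Let $v=\hA^{-1}(\zeta-\la\fH)$. Expanding the objective around $\fH$ gives
\[
\wh\RR^w_\la(f)-\wh\RR^w_\la(\fH)=\|f-\fH\|_{\hA}^2-2\scal{f-\fH}{\zeta-\la\fH}=\|f-\fH-v\|_{\hA}^2-\|v\|_{\hA}^2 .
\]
Hence $\fm=P(\fH+v)$, where $P$ is the orthogonal projection onto $\HH_m$ for the norm $\|\cdot\|_{\hA}$. The claim follows from $\fm-\fH=Pv-(\fH-P\fH)$ and $\|Pv\|_{\hA}\le\|v\|_{\hA}=\|\zeta-\la\fH\|_{\hA^{-1}}$.
\end{proof}

\section{Main proofs}
\label{app:proofs}
There is one proposition for each source of randomness. The first concerns the data.

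\begin{proposition}[Weighted averages]
\label{prop:average}
Let $F(x,y)$ be a measurable function with values in a separable Hilbert space, such that $\|F(x,y)\|^2\le\NN_x$ holds $\rho^{te}$-almost surely. Under Assumptions~\ref{ass:kernel}, \ref{ass:moments} and~\ref{ass:capacity}, with probability at least $1-\delta/4$,
\[
\Big\|\frac1n\sum_{i=1}^nw(x_i)F(x_i,y_i)-\E_{te}F\Big\|\le4\Delta .
\]
\end{proposition}
\begin{proof}
Let $\xi=wF$, so that $\E_{tr}\xi=\E_{te}F$. For $p\ge2$, the bound $\NN_x\le1/\la$ and H\"older's inequality give
\begin{align*}
\E_{tr}\|\xi\|^p&\le\E_{te}\big[w^{p-1}\NN_x^{p/2}\big]\le\la^{1-q-p/2}\,\E_{te}\big[w^{p-1}\NN_x^{1-q}\big]\\
&\le\la^{1-q-p/2}\big(\E_{te}\,w^{(p-1)/q}\big)^q\,\NN(\la)^{1-q}
\le\frac{p!}2\Big(\frac W{\sqrt\la}\Big)^{p-2}\frac{\bar\sigma^2}{\la^\alpha}.
\end{align*}
Centering multiplies the $p$-th moment by at most $2^p$. Now apply Bernstein's inequality (Proposition~\ref{prop:bernstein}) with $b=2W/\sqrt\la$, $s=2\bar\sigma\la^{-\alpha/2}$ and $\eta=\delta/4$.
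\end{proof}

In the second proposition the data are fixed, and $\phi_i$, $\hA$, $l_i$ are as in \eqref{eq:A} and \eqref{eq:scores}. No assumption on the distributions is needed.

\begin{proposition}[Approximation of one vector]
\label{prop:sampling}
Let $D>0$, and let $i_1,\dots,i_m$ be independent with a common law $\pi$ such that $\pi_i\ge l_i/D$ for all $i$. For each fixed $u\in\HH$,
\[
\mathbb{P}\Big(\dist_{\hA}(u,\HH_m)>3\la\|u\|_{\hA^{-1}}\Big)\le\frac{\|\hA\|_{op}^2}{\la^2}\,e^{-m/(2D)} .
\]
\end{proposition}
\begin{proof}
By homogeneity we may assume $\|u\|_{\hA^{-1}}=1$. Let $\HH_t$ be the span of the first $t$ sampled kernel functions, with $\HH_0=\{0\}$, and consider the increasing closed convex sets
\[
C_t=\{f\in\HH:\ \dist_{\hA}(f,\HH_t)\le2\la\}.
\]
Let $c_t$ be the point of $C_t$ nearest to $u$ in the \emph{dual} norm $\|\cdot\|_{\hA^{-1}}$, and let $d_t=\|u-c_t\|_{\hA^{-1}}$. Since $0\in C_0$, we have $d_0\le1$. We claim that
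\begin{equation}
\label{eq:contract}
\E[d_{t+1}^2\mid i_1,\dots,i_t]\le\Big(1-\frac1{2D}\Big)d_t^2 .
\end{equation}

This is clear if $d_t=0$. Otherwise put $z=\hA^{-1}(u-c_t)/d_t$, so that $\|z\|_{\hA}=1$. As $c_t$ is the nearest point of a convex set, $\scal zf\le\scal z{c_t}$ for all $f\in C_t$. The point $f=2\la z$ belongs to $C_t$, and therefore
\[
2\la\|z\|^2\le\scal z{c_t}=\scal zu-d_t\le\|z\|_{\hA}\|u\|_{\hA^{-1}}=1 .
\]
By the definition of $\hA$, it follows that
\begin{equation}
\label{eq:half}
\sum_{i=1}^n\scal z{\phi_i}^2=\|z\|_{\hA}^2-\la\|z\|^2\ge\frac12 .
\end{equation}
If $i_{t+1}=i$, then $C_{t+1}$ contains the whole line $c_t+\mathbb{R}\phi_i$. Since $\|\phi_i\|^2_{\hA^{-1}}=l_i$,
\[
d_{t+1}^2\le\min_{s\in\mathbb{R}}\big(d_t^2-2sd_t\scal z{\phi_i}+s^2l_i\big)=d_t^2\Big(1-\frac{\scal z{\phi_i}^2}{l_i}\Big),
\]
where the fraction is read as $0$ if $\phi_i=0$. Averaging over $i$, with $\pi_i\ge l_i/D$ and \eqref{eq:half}, proves \eqref{eq:contract}.

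Thus $\E\,d_m^2\le e^{-m/(2D)}$. Moreover,
\[
\dist_{\hA}(u,\HH_m)\le2\la+\|u-c_m\|_{\hA}\le2\la+\|\hA\|_{op}\,d_m .
\]
The distance can exceed $3\la$ only if $d_m^2>\la^2/\|\hA\|_{op}^2$, and Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau=\log(4/\delta)$, so that $\tau\ge1$ and $\log(8/\delta)\le3\tau/2$. Since $\la\le1$, condition \eqref{eq:conditions} gives $n\la\ge n\la^{1+\alpha}\ge256(W+\bar\sigma^2)\tau^2$. Recalling that $\bar\sigma\ge1$, we obtain
\begin{equation}
\label{eq:small}
n\la\ge3,\qquad \frac\Delta{\sqrt\la}\le\Big(\frac1{256\tau^2}+\frac1{16\tau}\Big)\frac{3\tau}2\le\frac18 .
\end{equation}

\emph{The data.} Let $\psi_x=A^{-1/2}K_x$, so that $\|\psi_x\|^2=\NN_x\le1/\la$. Proposition~\ref{prop:average} applies to the three functions
\[
\sqrt\la\;\psi_x\otimes\psi_x,\qquad \sqrt\la\;\NN_x,\qquad \frac{y-\fH(x)}M\,\psi_x ,
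\]
with values in the Hilbert--Schmidt operators, in $\mathbb{R}$ and in $\HH$. The third has mean zero by \eqref{eq:normal}. Using \eqref{eq:small}, we find that with probability at least $1-3\delta/4$,
\begin{equation}
\label{eq:good}
\|A^{-1/2}(\hA-A)A^{-1/2}\|_{HS}\le\frac12,\qquad
\sum_{i=1}^n\|\phi_i\|^2_{A^{-1}}\le\NN(\la)+\frac12,\qquad
\|\zeta\|_{A^{-1}}\le4M\Delta .
\end{equation}
The first inequality implies $\frac12A\preceq\hA\preceq\frac32A$. Hence $\hA^{-1}\preceq2A^{-1}$ and $\|\hA\|_{op}\le3\le n\la$. The second then gives $\sum_il_i\le2\NN(\la)+1\le4\NN(\la)$.

\emph{The subspace.} Condition on data and scores that satisfy \eqref{eq:good} and \eqref{eq:als}. Then $\pi_i\ge l_i/D$ with $D=4T^2Q\la^{-\gamma}$, and $m/(2D)\ge2\log(8n/\delta)$. By Proposition~\ref{prop:sampling},
\begin{equation}
\label{eq:dist}
\dist_{\hA}(\fH,\HH_m)\le3\la\|\fH\|_{\hA^{-1}},
\end{equation}
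except with conditional probability at most $n^2\big(\delta/(8n)\big)^2\le\delta/8$.

\emph{The risk.} With probability at least $1-7\delta/8-\delta_0\ge1-\delta$, both \eqref{eq:good} and \eqref{eq:dist} hold. In that case \eqref{eq:normal}, $\Sigma\preceq2\hA$ and Lemma~\ref{lem:cea} give
\begin{align*}
\big|\RR(\fm)-\RR(\fH)\big|^{1/2}&\le\sqrt2\,\|\fm-\fH\|_{\hA}
\le\sqrt2\,\big(\|\zeta\|_{\hA^{-1}}+4\la\|\fH\|_{\hA^{-1}}\big)\\
&\le2\|\zeta\|_{A^{-1}}+8\la\|\fH\|_{A^{-1}}\le8M\Delta+8\la\|\fH\|_{A^{-1}} .
\end{align*}
Finally, $\|\fH\|_{A^{-1}}\le R\la^{r-1}$ by \eqref{eq:source}, because $\mu^{r-1/2}(\mu+\la)^{-1/2}\le(\mu+\la)^{r-1}\le\la^{r-1}$ for every eigenvalue $\mu$ of $\Sigma$.
\end{proof}

\section{Known results}
\label{app:known}
\begin{proposition}[Bernstein's inequality \cite{pinelis}; Proposition 2 in \cite{caponnetto}]
\label{prop:bernstein}
Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d.\ with values in a real separable Hilbert space. Suppose that, for some $b,s>0$, $\E\|\xi-\E\xi\|^p\le\frac12p!\,b^{p-2}s^2$ for all integers $p\ge2$. Then, for $\eta\in(0,1)$, with probability at least $1-\eta$,
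\[
\Big\|\frac1n\sum_{i=1}^n\xi_i-\E\xi\Big\|\le2\Big(\frac bn+\frac s{\sqrt n}\Big)\log\frac2\eta .
\]
\end{proposition}

\section{Necessity of the conventions}
\label{app:examples}
Each example below satisfies Assumptions~\ref{ass:kernel}--\ref{ass:capacity} and two of the conventions (i)--(iii), and violates the statement printed in \cite{source}. Throughout,
\[
\delta=\tfrac12,\quad B=T=r=1,\quad q=\gamma=0,\quad \la=n^{-3/4},\quad m=\lceil144\,Q\log(16n)\rceil,
\]
and $n\to\infty$ with $W$, $\sigma$, $Q$, $R$ and $\|\Sigma\|_{op}$ fixed. The printed conditions on $\la$ and $m$ hold for large $n$. Writing $\mathcal{E}_n=\RR(\fm)-\RR(\fH)$, the printed conclusion is that
\begin{equation}
\label{eq:claim}
\sqrt{n\,\mathcal{E}_n}\le64\,\sigma\log16+o(1)\qquad\text{with probability at least }1/2 .
\end{equation}

\paragraph{Without (i).} Take no shift, $W=\sigma=Q=1$ and $y=1$. For $a\in(0,1/2)$, let $x=1$ with probability $a^2$ and $x=a$ otherwise, and let $K(x,x')=xx'$. Then $\HH_m=\HH$ is one-dimensional, so the source condition holds with a finite $R$. We have $\fH(x)=\theta x$ with $\theta=\E x/\E x^2\ge1/(2a)$, and the estimator has slope $\sum_ix_i/(\sum_ix_i^2+n\la)$. Since $\sqrt n\la\to0$, the central limit theorem gives $n\mathcal{E}_n\to\nu\chi^2_1$ in distribution, where
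\[
\nu=\frac{\E[x^2(1-\theta x)^2]}{\E x^2}\ge\frac{(\theta-1)^2}2 .
\]
For small $a$ this contradicts \eqref{eq:claim}.

\paragraph{Without (ii).} Take no shift and $W=\sigma=R=1$. Let $x$ be uniform on $\{1,\dots,J\}$, let $K(x,x')=\mathbf 1_{x=x'}$, and let $y$ be an independent uniform sign. Then $\fH=0$ and we can take $Q=J$. If the input $k$ occurs $n_k$ times, its copies have total score $n_k/(n_k+n\la)$, which tends to $1$. So $\HH_m=\HH$ with probability tending to one, and then $\fm(k)=\sum_{i:x_i=k}y_i/(n_k+n\la)$. Hence $n\mathcal{E}_n\to\chi^2_J$ in distribution, which contradicts \eqref{eq:claim} for large $J$.

\paragraph{Without (iii).} Use the same kernel on $\{0,1,\dots,n^3\}$, with $y=1$. Let $\rho^{te}_X$ be the point mass at $0$. Let $\rho^{tr}_X$ give mass $1/2$ to $0$ and spread the rest uniformly. Then $\fH=K_0$, and we can take $W=\sigma^2=2$ and $Q=R=1$. With probability tending to one, the nonzero inputs are distinct and there are at least $n/3$ of them. Each then has unweighted score $1/(1+n^{1/4})$, while the copies of $0$ have total score below $1$. Sampling by these scores selects the input $0$ with probability at most $6mn^{-3/4}\to0$. When it is not selected, $\fm(0)=0$ and $\mathcal{E}_n=1$, which contradicts \eqref{eq:claim}.

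\end{document}
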